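# The asymptotic likelihood of the orbit index in regression with many variables.

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under rotation of the explanatory variables, the parameter of a normal regression model splits into an orientation and an orbit index. Helland proposed to estimate the index from the likelihood of the maximal invariant statistic, which has no usable closed form. We find its local asymptotic form for the part of the index that involves the response. The covariance spectrum may have any shape, and the number of variables may be comparable to the sample size or much larger. The limit is Gaussian with an explicit information, and unbiased versions of the partial least squares moments are asymptotically sufficient. For the partial least squares population model this gives the exact local minimax bound, together with an estimator attaining it without knowledge of the irrelevant eigenvalues. The bound stays finite when there are more variables than observations, and when the relevant eigenvalues are hidden among the others.

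KEY WORDS: Divided Differences; Efficiency; Local Asymptotic Normality; Maximal Invariant; Partial Least Squares Regression; Rotation.

## 1 Introduction.

Ridge regression, principal component regression and partial least squares (PLS) all commute with rotations of the $x$-space. Helland (1999) based a two-step approach on this fact. The position of the parameter along an orbit has a best equivariant estimator, of Pitman type. For the orbit index he proposed maximum likelihood based on the maximal invariant statistic. He could not write this likelihood down, and he left its asymptotic form open, together with the problem of efficient estimation under the PLS model.

The likelihood is an integral over the orthogonal group. When the number $p$ of variables is comparable to the sample size $n$, the orientation cannot in general be estimated consistently, and the usual Laplace approximation breaks down. We shall find the limit without evaluating the integral.

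The idea is roughly as follows. Expand an invariant statistic in Hermite polynomials. Invariance forces certain higher coefficients to be divided differences of the lower ones, so any sensitivity to the parameter brings with it a definite amount of extra variance. We show that combinations of the PLS moments can have this variance and no more.

Theorem 1 gives the resulting asymptotic likelihood. Theorem 2 applies it to the PLS model and gives a lower bound for all estimators of the orbit index, invariant or not. Helland's estimator attains the bound when the irrelevant eigenvalues are known, and a moment estimator attains it when they are not.

## 2 The regression model and its orbit index.

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent and multinormal with mean zero, with $x_i\in\mathbb R^p$. (Unknown means can be removed at the cost of one observation.) Write $\Sigma>0$ for the covariance matrix of $x$, put $\beta=\Sigma^{-1}\sigma_{xy}$, and let $\sigma^2$ be the residual variance. These quantities and $p$ may depend on $n$.

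The group acts by $(X,y)\to(XQ,y)$ with $Q$ orthogonal, reflections included. The maximal invariant is $(XX',y)$, and $\mathcal I$ denotes the $\sigma$-field it generates.

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Sigma$, counted with multiplicity, with orthonormal eigenvectors $e_k$. Put $\theta_k=\lambda_k^{1/2}e_k'\beta$. We treat the residual as one more component, with $\lambda_0=0$ and $\theta_0=\sigma$. Then

$$XX'=\sum_{k=0}^p\lambda_kz_kz_k',\qquad y=\sum_{k=0}^p\theta_kz_k,$$

where $Z=(z_0,\dots,z_p)$ has independent standard normal entries. The orbit index is equivalent to the pair of measures

$$\nu_n=\sum_{k=0}^p\theta_k^2\,\delta_{\lambda_k},\qquad w_n=\sum_{k=0}^pu_k^2\,\delta_{\lambda_k},\qquad u_k=\lambda_k/\sqrt n. \tag{1}$$

We make two assumptions.

**(A)** The eigenvalues are bounded, $\sigma^2$ is bounded away from zero, and $\nu_n$ and $w_n$ converge weakly to finite measures $\nu$ and $w$.

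**(B)** Outside some finite set, $\nu\le Cw$ for a constant $C$.

The only restriction on the dimension is $\operatorname{tr}\Sigma^2=O(n)$. Condition (B) holds if the number of nonzero $\theta_k$ is bounded, as in the PLS model. It also holds if the eigenvalues are bounded away from zero and all but a bounded number of the $(e_k'\beta)^2$ are $O(1/n)$, so signals spread over the whole spectrum are allowed.

The moments of $\nu_n$ are $\mu_0=\sigma_y^2$ and $\mu_j=\sigma_{xy}'\Sigma^{j-1}\sigma_{xy}$ for $j\ge1$. They determine the coefficients of the population PLS algorithm (Helland, 1990). Symmetrizing the estimators of Kong and Valiant (2018), we get the invariant and unbiased estimators

$$\hat\mu_j=\frac{(n-j-1)!}{n!}\sum_{i_0,\dots,i_j\ \text{distinct}}y_{i_0}(x_{i_0}'x_{i_1})\cdots(x_{i_{j-1}}'x_{i_j})\,y_{i_j}. \tag{2}$$

Finally, define an infinite matrix $V$ by the power series

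$$\sum_{i,j\ge0}V_{ij}a^ib^j=\frac{2\left\{\displaystyle\int\frac{\nu(dt)}{(1-at)(1-bt)}\right\}^2}{1-ab\displaystyle\int\frac{w(dt)}{(1-at)(1-bt)}}. \tag{3}$$

## 3 Invariant statistics and divided differences.

An *array* is a sequence $F=(F_s)_{s\ge0}$ of functions $F_s(t_0,\dots,t_{s+1})$. We work in the Hilbert space

$$\mathcal H=\bigoplus_{s\ge0}L^2(\nu\otimes w^{\otimes s}\otimes\nu).$$

Write $F^*$ for $F$ with its arguments reversed. Let $\mathcal C$ be the set of arrays with finitely many nonzero components, all continuous.

A polynomial $\phi$ gives an array $D\phi$ of divided differences, $(D\phi)_s=\phi[t_0,\dots,t_{s+1}]$. Put $\Phi_j=D(t^{j+1})$. Its component $s$ is the sum of all monomials of degree $j-s$. Summing geometric series shows that $V_{ij}=2\langle\Phi_i,\Phi_j\rangle$.

For a polynomial $P$ in the entries of $Z$, the Wick product $:\!P\!:$ is obtained by replacing each power of an entry by the monic Hermite polynomial of the same degree (Janson, 1997). For $G\in\mathcal C$ define

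$$U_n(G)=\sum_sn^{-(s+1)/2}\sum_{\mathbf k}b_{\mathbf k}\,G_s(\lambda_{k_0},\dots,\lambda_{k_{s+1}}):\!\prod_{l=0}^sz_{k_l}'z_{k_{l+1}}\!:\,, \tag{4}$$

where $\mathbf k=(k_0,\dots,k_{s+1})$ and $b_{\mathbf k}=\theta_{k_0}u_{k_1}\cdots u_{k_s}\theta_{k_{s+1}}$.

**Proposition 1.**

*Under (A):*

*(a) $E\,U_n(F)U_n(G)\to\langle F,G+G^*\rangle$ for $F,G\in\mathcal C$.*

*(b) $\sqrt n(\hat\mu_j-\mu_j)-U_n(\Phi_j)\to0$ in mean square. In particular $n\operatorname{Cov}(\hat\mu_i,\hat\mu_j)\to V_{ij}$.*

Appendix 1 contains the proof.

Now let $\mathcal D$ be the closed subspace of arrays $F=F^*$ in $\mathcal H$ that satisfy the following relations almost everywhere. A hat marks an omitted argument.

**(D1)** $(t_l-t_{l+1})F_s=F_{s-1}(\hat t_{l+1})-F_{s-1}(\hat t_l)$ for $1\le l<s$.

**(D2)** $(t_1-t_0)F_s+F_{s-1}(\hat t_1)$ does not depend on $t_0$, for $s\ge1$.

**(D3)** $(t_0-t_1)F_0=\phi(t_0)-\phi(t_1)$ for some function $\phi$.

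These are the recursions of divided differences, so each $\Phi_j$ lies in $\mathcal D$. The next result says that every invariant statistic obeys them in the limit, however irregular it may be.

**Proposition 2.**

*Assume (A), and let $T_n$ be invariant statistics with bounded second moments. Every subsequence has a further subsequence along which, for some $F\in\mathcal D$,*

$$E\,T_nU_n(G)\to\langle F,G\rangle\quad\text{for all }G\in\mathcal C.$$

The recursions might still have singular solutions that polynomials cannot approach. Such solutions could carry information which the moments miss. There are none, whatever the form of $w$.

**Proposition 3.**

*Under (A) and (B), $\mathcal D$ is the closed linear span of $\Phi_0,\Phi_1,\dots$.*

These two propositions are proved in Appendices 2 and 3.

## 4 The likelihood of the maximal invariant.

Let $H(t_0,t_1)$ be continuous and symmetric, and regard it as an array whose only nonzero component has $s=0$. Put

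$$S_n=\tfrac12U_n(H)=\frac1{2\sqrt n}\sum_{j,k}M_{jk}(z_j'z_k-n\delta_{jk}),\qquad M_{jk}=\theta_j\theta_kH(\lambda_j,\lambda_k).$$

Let $P_{n,h}$ have density $e^{hS_n}/Ee^{hS_n}$ with respect to the true law. For large $n$ this is again a normal regression model, in which the rows of $Z$ have covariance matrix $C_h=(I-hM/\sqrt n)^{-1}$. With $\Lambda=\operatorname{diag}(\lambda_k)$ its moments are $\mu_j(h)=\theta'C_h(\Lambda C_h)^j\theta$, and therefore

$$\sqrt n\{\mu_j(h)-\mu_j\}\to h\,d_j,\qquad d_j=\langle H,\Phi_j\rangle. \tag{5}$$

If the eigenvalues of $\Sigma$ are bounded away from zero, these alternatives include, to first order, local changes of $\sigma^2$ and the changes $\beta\to\beta+f(\Sigma)\beta/\sqrt n$ with $f$ continuous. In the PLS model they include every local change of the parameter $\eta$ of Section 5.

The likelihood ratio of the maximal invariant and its score at $h=0$ are

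$$L_n(h)=E(e^{hS_n}\mid\mathcal I)/Ee^{hS_n},\qquad \Delta_n=E(S_n\mid\mathcal I).$$

**Theorem 1.**

*Assume (A) and (B), and put*

$$J=\sup_c\,(2c'd-c'Vc), \tag{6}$$

*where $c$ runs over the sequences with finitely many nonzero terms. Then $J<\infty$, and:*

*(a) The Fisher information $E\Delta_n^2$ of the maximal invariant converges to $J$.*

*(b) For every such $c$,*

$$E\{\Delta_n-\sqrt n\,c'(\hat\mu-\mu)\}^2\to J-(2c'd-c'Vc).$$

*Thus the exact score can be approximated arbitrarily well by linear combinations of the moments (2).*

*(c) For every $h$,*

$$\log L_n(h)=h\Delta_n-\tfrac12h^2J+o_P(1),$$

*and $\Delta_n$ converges in law to $N(0,J)$.*

**Proof of (a) and (b).**

Apply Proposition 2 to $T_n=\Delta_n$, obtaining $F\in\mathcal D$ along a subsequence. Since $\hat\mu_j$ is invariant, Proposition 1 gives

$$\langle F,\Phi_j\rangle=\lim\sqrt n\,E(\Delta_n\hat\mu_j)=\lim\sqrt n\,E(S_n\hat\mu_j)=\langle H,\Phi_j\rangle.$$

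By Proposition 3, $F$ is the orthogonal projection of $H$ on $\mathcal D$, so it does not depend on the subsequence. Hence

$$E\Delta_n^2=E(\Delta_nS_n)\to\tfrac12\|F\|^2=\sup_{G\in\mathcal D}\{2\langle H,G\rangle-2\|G\|^2\}=J.$$

Expanding the square now gives (b). ∎

Part (c) is proved in Appendix 4. The information in the complete data is $\frac12\|H\|^2$, so ignorance of the orientation costs half the squared distance from $H$ to $\mathcal D$.

## 5 Estimation with $m$ relevant components; relation to other methods.

In the PLS population model, $\beta$ has nonzero components in exactly $m\ge1$ eigenspaces of $\Sigma$. We may then choose the eigenvectors so that $\theta_k=0$ for $k>m$ and $\lambda_1>\dots>\lambda_m>0$. Put $\tau_a=\theta_a^2>0$, so that $\tau_0=\sigma^2$, and let

$$\eta=(\tau_0,\tau_1,\dots,\tau_m,\lambda_1,\dots,\lambda_m).$$

We take $\eta$ to be a fixed interior point of a compact set $\Theta$ of such values. The irrelevant eigenvalues $\lambda_{m+1},\dots,\lambda_p$ are at most $K$, their sum of squares is at most $Kn$, and $w_n\to w$. Otherwise they are arbitrary, and they may coincide with relevant ones.

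Here $\mu_j(\eta)=\sum_{a=0}^m\tau_a\lambda_a^j$. Let $\mu_{(k)}=(\mu_0,\dots,\mu_k)'$, let $\dot\mu_{(k)}$ be its Jacobian, and let $V_k$ be the corresponding block of $V$. For $k\ge2m$ put

$$W_k=(V_k+k^{-1}I)^{-1},\qquad J_k=\dot\mu_{(k)}'W_k\,\dot\mu_{(k)}.$$

To construct an estimator, let $\tilde\eta$ minimize $|\hat\mu_{(2m)}-\mu_{(2m)}(\cdot)|$ over $\Theta$. The moments of $w_n$ are $n^{-1}\operatorname{tr}\Sigma^r$, $r\ge2$. As in Kong and Valiant (2017), estimate $\operatorname{tr}\Sigma^r$ from the cyclic products $(x_{i_1}'x_{i_2})\cdots(x_{i_r}'x_{i_1})$, here averaged over all distinct indices. Then take one weighted moment step (cp. Hansen, 1982):

$$\hat\eta_k=\tilde\eta+J_k^{-1}\dot\mu_{(k)}'W_k\{\hat\mu_{(k)}-\mu_{(k)}(\tilde\eta)\}. \tag{7}$$

The matrices are evaluated at the preliminary estimates. If an inverse fails to exist, put $\hat\eta_k=\tilde\eta$.

From now on $L_n(h)$ is the likelihood ratio of the maximal invariant for $\eta+h/\sqrt n$ against $\eta$, with the irrelevant eigenvalues unchanged, and $\Delta_n$ is its score vector.

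**Theorem 2.**

*(a) The matrices $J_k$ increase to a finite positive definite limit $J$, and*

$$\log L_n(h)=h'\Delta_n-\tfrac12h'Jh+o_P(1),\qquad \Delta_n\to N(0,J)\text{ in law}.$$

*(b) Let $l\ge0$ be a loss function with closed, convex, symmetric sublevel sets. Every sequence of estimators $\hat\eta$, even one using the irrelevant eigenvalues, satisfies*

$$\lim_{R\to\infty}\liminf_{n\to\infty}\ \sup_{|h|\le R,\ Q}E_{h,Q}\,l\{\sqrt n(\hat\eta-\eta)-h\}\ \ge\ E\,l\{N(0,J^{-1})\},$$

*where $Q$ runs over all orientations.*

*(c) Let $\hat\eta$ maximize the likelihood of the maximal invariant over $\Theta$, with the irrelevant eigenvalues held at their true values. Then*

$$\sqrt n(\hat\eta-\eta)=J^{-1}\Delta_n+o_P(1), \tag{8}$$

*and twice the maximized log likelihood ratio converges in law to $\chi^2_{2m+1}$.*

*(d) There is a sequence $k_n\to\infty$, depending only on $\Theta$ and $K$, such that $\hat\eta_{k_n}$ also satisfies (8).*

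*The estimators in (c) and (d) attain the bound (b) whenever $l$ is bounded and continuous.*

For the proof, see Appendix 5. By (b) and (d), knowing the $p-m$ irrelevant eigenvalues gives no first order advantage.

The bound can be written as a polynomial approximation problem. Put $\pi(t)=\prod_{a=0}^m(t-\lambda_a)$ and $\pi_a(t)=\pi(t)/(t-\lambda_a)$, and let

$$\|f\|_w^2=\sum_{s\ge1}\int f[t_1,\dots,t_s]^2\,dw^{\otimes s}.$$

**Corollary 1.**

*Let $\psi$ be a polynomial and let $g$ be the gradient of $\int\psi\,d\nu$ with respect to $\eta$. Put $r(t)=t\psi(t)$ and $r_{ab}(t)=r[\lambda_a,t,\lambda_b]$. Then*

$$g'J^{-1}g=2\sum_{a,b=0}^m\tau_a\tau_b\,r[\lambda_a,\lambda_b]^2+2\inf_f\sum_{a,b=0}^m\tau_a\tau_b\,\|r_{ab}+\pi_a\pi_bf\|_w^2, \tag{9}$$

*where $f$ runs over the polynomials. The matrix $J$ has the same value as for fixed $p$ if and only if $\operatorname{tr}\Sigma^2=o(n)$.*

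**Proof.**

The number $g'J_k^{-1}g$ is the minimum of $c'(V_k+k^{-1}I)c$ subject to $\dot\mu_{(k)}'c=g$. So $g'J^{-1}g$ is the infimum of $2\|D\phi\|^2$ over the polynomials $\phi=\sum c_jt^{j+1}$ that satisfy this constraint. The constraint says that $\phi$ and $r$ have the same values and derivatives at $\lambda_0,\dots,\lambda_m$, that is, $\phi=r+\pi^2f$. This gives (9).

Fixed $p$ corresponds to $w=0$, where the infimum vanishes. If $w\ne0$, take $r=t^2$, so that $r_{ab}=1$. A zero infimum would give polynomials $f_j$ with $\pi_0^2f_j\to-1$ and $\pi_0\pi_1f_j\to-1$ in $L^2(w)$. Multiplying by $t-\lambda_0$ and $t-\lambda_1$ respectively would give $\lambda_0=\lambda_1$, which is false. ∎

As an example, let $m=1$, $\sigma^2=\tau_1=1$ and $\lambda_1=2$. Let all irrelevant eigenvalues equal 1, and let $p/n\to\rho$. Then $w=\rho\delta_1$, and $\|f\|_w^2$ is $\rho$ times the mean of $|f|^2$ over the circle $t=1+v$, $|v|^2=\rho$.

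For $\lambda_1$ take $r=t^2(t-2)/2$, so that $(r_{00},r_{01},r_{11})=(v-1,v+1,v+3)/2$. For $\sigma^2$ take $r=t(t-2)^2/4$, which gives $(v-3,v-1,v+1)/4$. On the circle, $\sum r_{ab}\bar\pi_a\bar\pi_b$ equals $(2\rho+4)\bar v+2\bar v^2$ in the first case and $(\rho+2)\bar v-\bar v^2$ in the second. Both are orthogonal to all polynomials in $v$, so $f=0$ is optimal in (9). The asymptotic variances, multiplied by $n$, are as follows.

| Parameter | Efficient, all $\rho$ | Customary estimator, $\rho<1$ only |
|---|---|---|
| $\lambda_1$ | $8+6\rho+2\rho^2$ | $8/(1-\rho)$, from the largest sample eigenvalue (Paul, 2007) |
| $\sigma^2$ | $2+\frac32\rho+\frac12\rho^2$ | $2/(1-\rho)$, from the least squares residuals |

Both customary estimators break down at $\rho=1$, where the efficient variances are only 16 and 4.

The first $2m+1$ moments happen to suffice in this example, but in general they do not. Take $m=1$, $\Sigma=I$ and $0<\rho<1$. The estimator $\tilde\sigma^2$ corresponds to $r=t(t-1)^2$ and $f=0$, so its variance is at least $2\tau_1^2\rho(1+\rho)$. The efficient variance is at most $2\sigma^4/(1-\rho)$. Matching only as many moments as there are parameters can therefore be arbitrarily inefficient, even after their bias has been removed.

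## 6 Final remarks.

For fixed $p$, likelihood inference in the PLS model was developed by Helland (1992) and by Cook, Helland and Su (2013). In growing dimension, asymptotic likelihoods of maximal invariants were found by Onatski, Moreira and Hallin (2013), Dharmawansa, Johnstone and Onatski (2014), and Paindaveine and Verdebout (2020). In those problems the parameter is a low rank departure from a spherical one, which makes the group integral tractable. The preservation of local asymptotic normality under loss of information was studied in general by Le Cam and Yang (1988).

Root-$n$ estimators of signal and residual variance were given by Dicker (2014), Dicker and Erdogdu (2016), and Chen, Liu and Mukherjee (2024), mainly for known $\Sigma$ or $p<n$. Kong and Valiant (2018) obtained rates for unknown $\Sigma$. Rao, Mingo, Speicher and Edelman (2008) used weighted trace moments to estimate eigenvalues, much as (7) uses the PLS moments. To our knowledge, no earlier work gives the limiting likelihood or an efficiency bound for regression with a general spectrum and unknown orientation. Lu, Goodhill and Hu (2026) treat the different problem of finding the best spectral filter for prediction.

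The present results have some limits. They rely on normality, they are local, and they do not describe the likelihood for changes in the irrelevant eigenvalues. In Section 5 the number $m$ is known. We have also not specified the growth of $k_n$, and direct evaluation of (2) is expensive for large $j$. With a fixed $k$, however, the linear part of (7) already has asymptotic covariance at most $J_k^{-1}$.

## Appendix 1: Proof of Proposition 1.

One estimate controls all the remainder terms.

**Lemma 1.**

*Let $P_{\mathbf k}$ be a product of $r$ inner products of columns of $Z$. Suppose the column indices are taken, by a fixed pattern, from $0$ and the entries of a tuple $\mathbf k$, and that every entry is used. Then for any coefficients $a_{\mathbf k}$,*

$$E\Big(n^{-r/2}\sum_{\mathbf k}a_{\mathbf k}:\!P_{\mathbf k}\!:\Big)^2\le C_r\sum_{\mathbf k}a_{\mathbf k}^2.$$

*If the inner products are written as sums over rows, and only a fraction $\delta$ of the $n^r$ row tuples is kept, the bound may be multiplied by $\delta$.*

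**Proof.** Wick products of different monomials in the entries of $Z$ are orthogonal, and those of degree $2r$ have squared norm at most $(2r)!$. Each monomial arises from a bounded number of pairs of a row tuple and a column tuple. ∎

Call $k_1,\dots,k_s$ the *interior* indices in (4), and call $\mathbf k$ *proper* if each interior index occurs only once in $\mathbf k$. Since $\max u_k^2=O(1/n)$, the sum of $b_{\mathbf k}^2$ over improper tuples is $O(1/n)$. By Lemma 1 we may discard improper tuples. We may also discard row tuples $(i_0,\dots,i_s)$ with a repetition.

(a) Terms with different $s$ are orthogonal. For $s=0$ the claim follows from

$$\operatorname{Cov}(z_j'z_k,z_a'z_b)=n(\delta_{ja}\delta_{kb}+\delta_{jb}\delta_{ka}).$$

For $s\ge1$, each remaining term is a product of $2s+2$ different entries of $Z$. They are the edges of the walk $k_0,i_0,k_1,\dots,i_s,k_{s+1}$ between columns and rows. Two such products have inner product 1 if their edge sets agree, and 0 otherwise.

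Pairing each walk with itself and with its reversal gives the limit $\langle F_s,G_s+G_s^*\rangle$. The only other pairings are between closed walks that trace the same cycle from different starting columns $j$ and $k$. They contribute at most $C\sum_{j,k}\theta_j^2\theta_k^2u_ju_k=O(1/n)$.

(b) Let $\zeta_i'$ be row $i$ of $Z$, and put $N_i=\zeta_i\zeta_i'-I$. The summand in (2) is

$$\theta'(I+N_{i_0})\Lambda(I+N_{i_1})\cdots\Lambda(I+N_{i_j})\theta.$$

Multiply out. The term without any $N$ is $\mu_j$. The terms with $s+1$ factors $N$ have the form $\theta'\Lambda^{a_0}N\Lambda^{a_1}\cdots N\Lambda^{a_{s+1}}\theta$, where $a_1,\dots,a_s\ge1$ and $\sum a_l=j$. Summing over the exponents produces $\lambda_{k_1}\cdots\lambda_{k_s}$ times $(\Phi_j)_s$. Hence $\sqrt n(\hat\mu_j-\mu_j)$ is (4) with $G=\Phi_j$, restricted to distinct rows, with each level multiplied by a constant $1+O(1/n)$. Lemma 1 completes the proof. ∎

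## Appendix 2: Proof of Proposition 2.

By Lemma 1, $\|U_n(G)\|_2\le C\sup|G|$ for arrays of a given length, the supremum being over the range of the eigenvalues. A diagonal argument over polynomial arrays gives a subsequence along which $E\,T_nU_n(G)$ converges for all $G\in\mathcal C$. By Proposition 1(a) the limit is $\langle F,G\rangle$ for some $F\in\mathcal H$. Since $U_n(G)=U_n(G^*)$, we have $F=F^*$. It remains to verify (D1)–(D3).

Let $\nabla_k$ be the gradient with respect to $z_k$, and put

$$\tilde\nabla_j=\nabla_j-(\theta_j/\theta_0)\nabla_0,\qquad\tilde z_j=z_j-(\theta_j/\theta_0)z_0.$$

For distinct $j,k\ge1$, rotate $X$ in the plane of $e_j$ and $e_k$, keeping $y$ fixed. This acts on $Z$ as a volume preserving linear flow with generator

$$\Gamma=\lambda_kz_k'\tilde\nabla_j-\lambda_jz_j'\tilde\nabla_k.$$

Let $\varphi$ be the density of $Z$, and let $P$ be a product of inner products, so that $P(\nabla)\varphi=\,:\!P\!:\varphi$. The flow leaves $T_n$ unchanged, and hence $\int T_n\,\Gamma\{P(\nabla)\varphi\}\,dZ=0$. Differentiation under the integral is permitted because $T_n$ is square integrable. For every polynomial $R$,

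$$z_{ik}\,R(\nabla)\varphi=-(z_{ik}R+\partial R/\partial z_{ik})(\nabla)\,\varphi.$$

Write $[R]=n^{-r/2}E(T_n:\!R\!:)$ when $R$ is homogeneous of degree $2r$. We obtain the exact identity

$$\lambda_k[(z_k'\tilde z_j)P]+u_k[\tilde z_j'\nabla_kP]=\lambda_j[(z_j'\tilde z_k)P]+u_j[\tilde z_k'\nabla_jP]. \tag{10}$$

It holds trivially if $j=k$ or if one of the indices is 0.

Fix $0\le l<s$ and a polynomial $G(t_0,\dots,t_{s+1})$. For a proper tuple $\mathbf k$, take $j=k_l$ and $k=k_{l+1}$, and let $P$ be the product in (4) with the factor $z_j'z_k$ removed. Multiply (10) by $b_{\mathbf k}G(\lambda_{k_0},\dots,\lambda_{k_{s+1}})$ and sum over the proper tuples.

Two observations dispose of the remainders.

- An interior index $k$ that disappears from a monomial has total weight $u_k^2$. Summing over it first integrates $G$ against $w_n$, with a uniform error $O(1/n)$.
- A sum with an extra factor $\theta_k$, where $k$ is interior, is $O(n^{-1/2})$. This follows from Lemma 1 and $\sum_ku_k^2\theta_k^2=O(1/n)$.

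*Proof of (D1).* Let $l\ge1$, so that $j$ and $k$ are both interior. By the second observation, and since $\theta_0$ is bounded away from zero, we may drop the tildes in (10). Now $z_j'\nabla_kP$ is the product in (4) for the tuple with $k$ omitted, and $z_k'\nabla_jP$ is the product with $j$ omitted. In the limit, therefore,

$$(t_{l+1}-t_l)F_s+F_{s-1}(\hat t_{l+1})-F_{s-1}(\hat t_l)$$

is orthogonal to every polynomial $G$. This is (D1).

*Proof of (D2).* Let $l=0$, so that $j=k_0$ and $k=k_1$. Take $G=g_n(t_0)G_1(t_1,\dots,t_{s+1})$, where $g_n$ is a fixed polynomial centered so that $\int g_n\,d\nu_n=0$.

On the left of (10), the part of $\tilde z_j$ involving $z_0$ gives monomials that do not depend on $j$. Their coefficients contain the sum of $\theta_j^2g_n(\lambda_j)$ over the non-interior $j$. By the centering this is minus the sum over the interior indices, so these terms are negligible.

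On the right, the tilde in the first term may be dropped as before. The second term vanishes unless $k_{s+1}=j$. In that case $j$ disappears from the monomial, and summing over it gives the factor $\sum_j\theta_j^2u_j=O(n^{-1/2})$.

It follows that $(t_1-t_0)F_s+F_{s-1}(\hat t_1)$ is orthogonal to $g(t_0)G_1$ for all polynomials $g$ and $G_1$ with $\int g\,d\nu=0$. This is (D2).

*Proof of (D3).* Use (10) with $P=1$. Multiply by $\theta_j\theta_kg_n(\lambda_j)\bar g_n(\lambda_k)$, with both polynomials centered, and sum over all $j$ and $k$. The corrections involving $z_0$ sum to zero. So $(t_0-t_1)F_0$ is orthogonal to all products of centered functions, and it is therefore a function of $t_0$ plus a function of $t_1$. Being antisymmetric, it has the form (D3). ∎

## Appendix 3: Proof of Proposition 3.

Put $\kappa(\xi)=\int(\xi-v)^{-2}w(dv)\in[0,\infty]$. We first note that

$$\kappa=\infty\quad w\text{-almost everywhere}. \tag{11}$$

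Indeed, $\kappa(\xi)\le N$ implies $w[\xi-\epsilon,\xi+\epsilon]\le N\epsilon^2$, and a bounded set of such points is covered by $O(1/\epsilon)$ of these intervals.

We begin with the interior variables alone. Let $\mathcal F=\bigoplus_{s\ge0}L^2(w^{\otimes s})$, with complex scalars. Let $\mathcal S$ be the closed subspace of sequences $f_s(t_1,\dots,t_s)$ that satisfy the recursion (D1). Let $\mathcal P\subset\mathcal S$ be the closure of the sequences

$$(c,g)=(c,\ g[t_1],\ g[t_1,t_2],\dots),$$

where $c$ is a constant and $g$ is a polynomial.

**Lemma 2.**

*$\mathcal S=\mathcal P$.*

**Proof.** Define bounded operators on $\mathcal F$ by

$$(Bf)_s=t_1f_s,\qquad(\ell f)_s=f_{s-1}(t_2,\dots,t_s)\qquad(s\ge1),$$

both with zero component at $s=0$, and put $A=B+\ell$. Then $A+\ell^*$ is self-adjoint. (It is the Fock space model of a freely infinitely divisible law; see Glockner, Schürmann and Speicher, 1992.)

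For $f\in\mathcal S$ and almost every $v$, the section $f^v=(f_{s+1}(v,\cdot))_{s\ge0}$ lies in $\mathcal S$, and $\ell^*f=\int f^v\,w(dv)$. So $\ell^*$ preserves $\mathcal S$. The operator $A$ does too. Only the recursion for $l=1$ needs checking, and there

$$(t_1-t_2)(Af)_s=t_1f_{s-1}(\hat t_2)-t_2f_{s-1}(\hat t_1)=(Af)_{s-1}(\hat t_2)-(Af)_{s-1}(\hat t_1).$$

Both operators also preserve $\mathcal P$, since

$$A(c,g)=(0,\ c+tg),\qquad \ell^*(c,g)=\Big(\int g\,dw,\ \int g[v,\cdot]\,w(dv)\Big).$$

Let $\Pi$ be the orthogonal projection on $\mathcal N=\mathcal S\ominus\mathcal P$, and let $A_0$ be the restriction of $\Pi A$ to $\mathcal N$. On $\mathcal S$ we then have $\Pi A=A_0\Pi$ and $\Pi\ell^*=\Pi\ell^*\Pi$. By (D1), $(A-v)f^v$ and $f$ agree except in the component $s=0$. Hence

$$(A_0-v)\Pi f^v=\Pi f. \tag{12}$$

Repeated sections satisfy

$$\int\|f^{v_1\cdots v_r}\|^2\,dw^{\otimes r}=\sum_{s\ge r}\|f_s\|^2\to0\qquad(r\to\infty). \tag{13}$$

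*Step 1: $A_0$ is self-adjoint.* For $f\in\mathcal S$ put $q(f)=\operatorname{Im}\langle A_0\Pi f,\Pi f\rangle$. The self-adjointness of $A+\ell^*$, together with (12), gives

$$q(f)=-\operatorname{Im}\langle\Pi\ell^*f,\Pi f\rangle=-\operatorname{Im}\int\langle\Pi f^v,(A_0-v)\Pi f^v\rangle\,w(dv)=\int q(f^v)\,w(dv).$$

Iterate this identity. Since $|q(f)|\le\|A_0\|\,\|f\|^2$, (13) shows that $q=0$.

*Step 2: the spectral measures of $A_0$ are carried by $\{\kappa<1\}$.* Fix $f\in\mathcal N$, with spectral measure $\omega$ under $A_0$. By (12), $f=\prod_i(A_0-v_i)\,\Pi f^{v_1\cdots v_r}$ almost everywhere. Thus

$$\int\prod_i(\xi-v_i)^{-2}\,\omega(d\xi)\le\|f^{v_1\cdots v_r}\|^2.$$

Integrating and using (13), we find $\int\kappa^r\,d\omega\to0$. So $\kappa<1$ holds $\omega$-almost everywhere.

*Step 3: that set has no mass.* Fix $0<\delta<1$, and let

$$E=\{\xi:\ |\xi|\le\|A_0\|,\ \kappa(\xi)\le\delta^2\}.$$

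This set is compact by Fatou's lemma, and $w(E)=0$ by (11). For $\xi\in E$ and $z=\xi+i\epsilon$ with $\epsilon>0$,

$$\|(z-B)^{-1}\ell\|^2=\int|z-v|^{-2}\,w(dv)\le\delta^2.$$

Hence $z-A=(z-B)\{1-(z-B)^{-1}\ell\}$ is invertible. Its inverse preserves $\mathcal S$: this holds for large $\epsilon$ by the Neumann series, and then for all $\epsilon>0$ by analyticity. Consequently

$$\|(z-A_0)^{-1}f\|=\|\Pi(z-A)^{-1}f\|\le(1-\delta)^{-1}\|(z-B)^{-1}f\|. \tag{14}$$

Let $\omega_B$ be the spectral measure of $f$ under $B$. Since $f\perp\mathcal P$, we have $f_0=0$, and so $\omega_B\ll w$. Choose a maximal $\epsilon$-separated set $\{\xi_j\}$ in $E$, and put

$$\chi_\epsilon(t)=\sum_j\frac{\epsilon^2}{(\xi_j-t)^2+\epsilon^2}.$$

These functions are uniformly bounded, are at least $1/2$ on $E$, and tend to zero off $E$ as $\epsilon\to0$. Square (14), multiply by $\epsilon^2$ and sum over $j$. Dominated convergence gives

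$$\tfrac12\,\omega(E)\le(1-\delta)^{-2}\int\chi_\epsilon\,d\omega_B\to0.$$

Letting $\delta\uparrow1$ and using Step 2, we get $\omega=0$. Thus $f=0$ and $\mathcal N=\{0\}$. ∎

Let $\mathcal S_0$ consist of the $f\in\mathcal S$ with $f_0=0$. By Lemma 2 it is the completion of the polynomials in $\|\cdot\|_w$. Its elements therefore have symmetric components, and $A$ acts on it as multiplication by $t$.

Now let $F\in\mathcal D$. Let $\mathcal A=\{\alpha_a\}$ be a finite set of atoms of $\nu$, containing 0, outside which $\nu\le Cw$. By (D3) and Hermite interpolation, we can subtract some $D\phi$ from $F$ so that $F_0$ vanishes on $\mathcal A\times\mathcal A$. Then

$$f^{ab}=\big(F_s(\alpha_a,\cdot,\alpha_b)\big)_{s\ge0}\in\mathcal S_0,\qquad f^{ab}=f^{ba},$$

and (D2) says that $(A-\alpha_a)f^{ab}$ does not depend on $a$.

Put $\pi=\prod_a(t-\alpha_a)$ and $\pi_a=\pi/(t-\alpha_a)$. It follows that $\pi_c(A)f^{ab}=\pi_a(A)f^{cb}$, and likewise in the second index. Lagrange's formula gives constants $\epsilon_a$ with $\sum_a\epsilon_a\pi_a=1$. For $g=\sum_{a,b}\epsilon_a\epsilon_bf^{ab}$ we therefore have

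$$\pi_c(A)\pi_d(A)\,g=f^{cd}\quad\text{for all }c,d.$$

Choose real polynomials $g_j\to g$ in $\mathcal S_0$, and consider the arrays $D(\pi^2g_j)$. When the two end arguments are $\alpha_c$ and $\alpha_d$, their components are the divided differences of $\pi_c\pi_dg_j$, and these converge to $f^{cd}$. When one or both ends lie outside $\mathcal A$, the components are divided differences of $\pi\pi_dg_j$ or of $\pi^2g_j$. These converge as well, because $A$ is bounded and $\nu\le Cw$ outside $\mathcal A$.

So $D(\pi^2g_j)$ converges in $\mathcal H$. After subtracting the limit we may assume that $F$ vanishes whenever both ends lie in $\mathcal A$. It remains to show that $F=0$.

Suppose the right end lies in $\mathcal A$. The expression in (D2) vanishes at $t_0=0$, and hence for almost all $t_0$. Thus

$$(t_0-t_1)F_s=F_{s-1}(\hat t_1).$$

By (B) and (11), $\kappa(t_0)=\infty$ for $\nu$-almost every $t_0\notin\mathcal A$. Since $F_s$ is square integrable in $t_1$, this forces $F_{s-1}=0$ there. Hence $F$ vanishes whenever the right end lies in $\mathcal A$, and by symmetry whenever the left end does. The same argument now applies with an arbitrary right end, and it gives $F=0$. ∎

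## Appendix 4: Proof of Theorem 1(c).

We apply parts (a) and (b) at each point of the path $P_{n,h}$ and then integrate.

The Frobenius norm of $M$ is bounded. So passing to $P_{n,h}$ changes $\Sigma$ and $\sigma_{xy}$ by $O(n^{-1/2})$ in Frobenius norm, and it changes $\sigma^2$ by a factor $1+o(1)$. The moments of $\nu_n$ and $w_n$ keep their limits. Thus (A) and (B) hold under $P_{n,h}$, with the same $\nu$ and $w$.

Let $S_n^h$ be the statistic $\frac12U_n(H)$ formed from the parameters of $P_{n,h}$. We claim that

$$S_n-E_hS_n-S_n^h\to0\quad\text{in }L^2(P_{n,h}).$$

For polynomial $H$, the statistic $S_n$ is a centered and normalized sum of a fixed quadratic form in $y$ and finitely many of the variables $x'\Sigma^{j}\sigma_{xy}$. Replacing the parameters changes each of these variables by a normal variable with variance $O(1/n)$, which proves the claim in this case. The general case follows by uniform approximation, since both statistics have variance at most $C\sup H^2$.

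The derivative of $\log L_n(h)$ is $\Delta_n(h)=E_h(S_n\mid\mathcal I)-E_hS_n$. Fix $c$, and put

$$\epsilon^2=J-2c'd+c'Vc,\qquad r_n(h)=\Delta_n(h)-\sqrt n\,c'\{\hat\mu-\mu(h)\}.$$

By part (b), $E_hr_n(h)^2\to\epsilon^2$. Moreover,

$$E_h(dP_{n,0}/dP_{n,h})^2=Ee^{hS_n}\,Ee^{-hS_n},$$

which is bounded for bounded $h$ and large $n$. The Cauchy–Schwarz inequality gives $\limsup E|r_n(h)|\le C\epsilon$. It also gives $|J-c'd|=\lim|E\Delta_nr_n(0)|\le\epsilon\sqrt J$. By (5),

$$\Delta_n(h)-\Delta_n+h\,c'd=r_n(h)-r_n(0)+o(1).$$

Since $\epsilon$ can be made arbitrarily small, $E|\Delta_n(h)-\Delta_n+hJ|\to0$. These expectations are uniformly bounded on bounded intervals. Integration over $h$ gives the expansion in (c).

Finally, $EL_n(h)=1$, and $L_n(h)$ is bounded in $L^2$ by Jensen's inequality. Every limit law of $\Delta_n$ therefore has moment generating function $e^{h^2J/2}$. ∎

## Appendix 5: Proof of Theorem 2.

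The map $\eta\mapsto\mu_{(2m)}$ is injective, since the difference of two of the measures $\nu$ has at most $2m+1$ support points. Its Jacobian is nonsingular, since a polynomial of degree $2m$ can be given any value at 0 and any values and derivatives at $\lambda_1,\dots,\lambda_m$. The map is therefore bi-Lipschitz on $\Theta$.

(a) At a fixed orientation, the likelihood ratio of the complete data involves only $z_0,\dots,z_m$. It is that of a smooth normal family of fixed dimension. Since $\lambda_0,\dots,\lambda_m$ are distinct and $\theta_0,\dots,\theta_m$ are nonzero, its score in the direction $h$ is $\frac12U_n(H)$ for a suitable $H$.

The covariance matrix of $(e_1'x,\dots,e_m'x,y)$ under $\eta+h/\sqrt n$ differs by $O(1/n)$ from that under the corresponding law $P_{n,1}$ of Section 4. So the two laws have total variation distance $o(1)$, and $d=\dot\mu h$. Theorem 1 now gives the expansion and the limit law, with information $\sup_c(2c'\dot\mu h-c'Vc)$ in the direction $h$. This is the increasing limit of

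$$h'J_kh=\max_{c\in\mathbb R^{k+1}}\big(2c'\dot\mu_{(k)}h-c'V_kc-|c|^2/k\big),$$

and $J_{2m}$ is positive definite.

(b) The supremum over $Q$ is at least the average under Haar measure. The averaged laws have invariant densities, so their likelihood ratios are the $L_n(h)$. The Hájek–Le Cam theorem states that in a locally asymptotically normal sequence with information $J$, the local minimax risk is at least $E\,l\{N(0,J^{-1})\}$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). By (a) it applies here.

(c) We follow the method of Ibragimov and Has'minskii (1981). Let $p_h$ be the density of the complete data at a fixed orientation, so that $L_n(h)=E(p_h/p_0\mid\mathcal I)$. Divide $\sqrt n(\Theta-\eta)$ into cells by the unit lattice, and choose a point $h_i$ in each cell. Within that cell,

$$p_h/p_{h_i}\le Y_i=\exp\big(C\sqrt n\,\|\hat\Psi-\Psi_i\|\big).$$

Here $\hat\Psi$ is the sample covariance matrix of $(e_1'x,\dots,e_m'x,y)$, and $\Psi_i$ is its expectation under $h_i$. For large $n$, $E_{h_i}Y_i^2$ is uniformly bounded.

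Let $\Omega_R$ be the invariant event $\sqrt n\,|\hat\mu_{(2m)}-\mu_{(2m)}(\eta)|\le R$. Its probability is at least $1-C/R^2$. Under any parameter in $\Theta$, the normalized errors of the $\hat\mu_j$ are Gaussian polynomials of bounded degree and bounded variance. All their moments are therefore bounded (Janson, 1997, Theorem 5.10). By the bi-Lipschitz property, for $|h_i|\ge C'R$,

$$E\Big(1_{\Omega_R}\sup_{\text{cell }i}L_n\Big)\le E_{h_i}(1_{\Omega_R}Y_i)\le C\,P_{h_i}(\Omega_R)^{1/2}\le C|h_i|^{-2m-2}.$$

This is summable over the cells, since the dimension is $2m+1$. As $L_n(0)=1$, the maximizer of $L_n$ is $O_P(1)$.

On bounded sets of $h$, the variable $\sup|\nabla_hp_h|/p_0$ has bounded expectation. Hence $L_n$ has a Lipschitz constant $O_P(1)$ there, and the expansion in (a) holds uniformly. This gives (8) and the $\chi^2$ limit.

(d) Fix $k$, and consider all models allowed by $\Theta$ and $K$. The expansion used for Proposition 1(b), together with Lemma 1, shows that the estimators of $\operatorname{tr}\Sigma^r$ have bounded variance. So the moments of $w_n$ are estimated with uniform consistency. Also $\tilde\eta-\eta=O_P(n^{-1/2})$ uniformly. Taylor's formula gives, uniformly,

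$$\sqrt n(\hat\eta_k-\eta)=R_{n,k}+o_P(1),\qquad R_{n,k}=J_k^{-1}\dot\mu_{(k)}'W_k\sqrt n\,(\hat\mu_{(k)}-\mu_{(k)}),$$

where the matrices are now evaluated at $(\eta,w_n)$.

Every sequence of these models has a subsequence satisfying (A). Proposition 1 therefore gives, uniformly,

$$\operatorname{Cov}R_{n,k}\le J_k(\eta,w_n)^{-1}+o(1).$$

Choose $k_n\to\infty$ so slowly that both uniform statements remain true with $k=k_n$. This choice depends only on $\Theta$ and $K$.

Return to the given sequence, and write $R_n=R_{n,k_n}$. The $J_k$ increase with $k$, and each is continuous in $w$. So $\limsup E|R_n|^2\le\operatorname{tr}J^{-1}$. Differentiating the identity $E\hat\mu_j=\mu_j(\eta)$ gives $E(R_n\Delta_n')=I$, and Theorem 1(a) gives $E(\Delta_n\Delta_n')\to J$. Hence

$$E|R_n-J^{-1}\Delta_n|^2=E|R_n|^2-\operatorname{tr}J^{-1}+o(1)\to0,$$

which proves (8).

By Le Cam's third lemma, (8) implies that $\sqrt n(\hat\eta-\eta)-h_n$ converges in law to $N(0,J^{-1})$ under $\eta+h_n/\sqrt n$, for every bounded sequence $h_n$. Both estimators are invariant, so their laws do not depend on $Q$. They therefore attain the bound (b) for bounded continuous losses. ∎
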